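# Rate Caps in a Secondary Spectrum Market: Reducing Fading Channels to On/Off Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sheng and Liu designed contracts for selling an on/off channel to buyers with expected-loss constraints. We ask what their model says about channels that fade. We allow any channel distribution whose mean is finite and exceeds the seller's unit cost $c$, and which falls below $c$ with positive probability. Payments are fixed at signing. If contracts may cap the transmission rate, each buyer reduces to an on/off buyer whose availability is one minus a buffered outage probability. Given the distribution of these reduced types, the best profit the seller can guarantee is exactly the optimum of the on/off problem with zero cost. We also find the exact share of the surplus that can be guaranteed when the mean loss tolerance is at most $\lambda$ times the mean surplus; it is at least $1-\sqrt{2\lambda}$. The cap is essential. Under Rayleigh fading, as $c\to0$, the worst-case share of optimal uncapped contracts is $(1+o(1))/\ln(1/c)$, even for a common, known channel. With caps, one linear tariff earns a share $1-O(c^{1/3})$, even if the mean signal-to-noise ratios are private and only bounded below.

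## I. Introduction

A license holder who resells unused spectrum sells a service of random quality. Sheng and Liu [1] price this service against a reference market for guaranteed bandwidth. A buyer combines the two services to meet a constraint on his expected loss, and a contract is worth what it saves him on the reference market. They show that the seller collects the whole surplus when the channel condition is common to all buyers. When it is private, they characterize the optimal contracts under a monotonicity condition.

These results assume that the channel is either fully available or unavailable, so that its condition is one number. On a fading channel, the condition is an entire distribution. We ask whether the on/off model still governs the seller's problem in that case.

For the contracts of [1] it does not. It does once a contract may also specify a maximum transmission rate. We use the cap in a particular way: the buyer pays a fee for a base cap, may take any amount of bandwidth at the seller's cost $c$, and has his cap raised by $c$ for each unit he takes.

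The closest work is [1], continued in [2]. More general random throughputs are suggested in [1], but we know of no optimality results for them. The valuations of the on/off model are those studied as multi-unit pricing by Devanur, Haghpanah and Psomas [3]. Degrading a product in order to screen buyers is the subject of [4]. The statistic that appears in our reduction is the buffered probability of [5], [6].

We also use tools from robust pricing. Neeman [7] found the worst-case share for one good when the mean and an upper bound on its value are known. The log-uniform random price appears in [8], [9]. Bergemann, Heumann and Morris [10] show that linear prices give the best profit guarantee for constant-elasticity demand. The share formula in Theorem 3 is an analogue for the demand curve generated by a channel.

Our contributions are the following, under the assumptions of Section II.

1. We map every buyer to an on/off buyer (Theorem 1). Given the distribution of these reduced types, the zero-cost on/off problem gives exactly the best profit guarantee with caps, and a menu that attains it (Theorem 5).
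2. We find the exact share guaranteed by caps as a function of mean tolerance over mean surplus, for arbitrary private channels (Theorem 6). The guarantee extends to buyers competing for limited bandwidth.
3. On a common, known channel, caps always extract the whole surplus. We characterize the channels on which uncapped contracts always do so (Theorems 2 and 3). Under Rayleigh fading, the worst-case share tends to zero without caps and to one with caps as $c\to0$ (Theorems 4 and 7).

Section II gives the model and Section III treats one buyer type. Sections IV and V treat common and private channel conditions. Section VI discusses extensions, and Section VII gives numerical examples.

## II. Model and Assumptions

The seller has cost $c>0$ per unit of bandwidth. Guaranteed service costs 1 per unit on the reference market.

A buyer's private *type* is $(q,\epsilon,B)$. Here $q$ is his traffic, $\epsilon\in(0,q)$ is his loss tolerance, and $B\ge0$ is the random rate per unit of bandwidth. He knows the distribution of $B$ but not its realization. Throughout we assume

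$$c<\mu:=E[B]<\infty,\qquad P(B<c)>0.$$

An *on/off channel with peak $L$* has $P(B=L)=b$ and $P(B=0)=1-b$. The model of [1] has $L=1$. *Rayleigh fading* with mean signal-to-noise ratio (SNR) $\sigma$ means $B=\log_2(1+\sigma H)$, where $H$ is exponential with mean one.

A *contract* $(x,\ell,t)$ consists of bandwidth $x\ge0$, a rate cap $\ell\in[0,\infty]$ and a total payment $t\ge0$. It delivers the rate $\min(xB,\ell)$ and earns the seller $t-cx$. It is *plain* if $\ell=\infty$, as in [1]. The buyer adds the least amount $y\ge0$ of guaranteed service for which

$$E\big[(q-y-\min(xB,\ell))^+\big]\le\epsilon .$$

Without a contract he needs $w:=q-\epsilon$. His *value* for the contract is therefore $v(x,\ell)=w-y$, and his utility is $v(x,\ell)-t$. We write $v(x)=v(x,\infty)$. His *surplus* is

$$W=\max_{x\ge0}\{v(x)-cx\}.$$

A *population* consists of finitely many types with probabilities $r_i$. We write $\bar W$ and $\bar\epsilon$ for the means of $W$ and $\epsilon$, and put $R_i=\sum_{j\ge i}r_j$.

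A *menu* is a set of contracts, possibly infinite, that contains $(0,0,0)$ and in which every type has a best choice. As in [1], ties are resolved as the seller wishes. Let $\mathrm{OPT}_{\rm cap}$ and $\mathrm{OPT}_{\rm plain}$ be the suprema of expected profit over all menus and over menus of plain contracts. Both are at most $\bar W$. A *share* is an expected profit divided by $\bar W$.

## III. Contracts for a Single Buyer Type

We first find how a cap changes the value of a contract.

**Lemma 1.** *The value is continuous, concave and nondecreasing in $(x,\ell)$. Moreover,*

$$v(x,\ell)=\min\{v(x),\,E[\min(xB,\ell)]\},\qquad v\big(x,v(x)+\epsilon\big)=v(x).$$

*Proof.* Substitute $y=w-m$ in the loss constraint. The value is then the largest $m\in[0,w]$ such that

$$E[\min(xB,\ell,m+\epsilon)]\ge m, \tag{1}$$

and every smaller $m\ge0$ also satisfies (1). The left side is jointly concave and nondecreasing, so $v$ is concave and nondecreasing.

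The left side is also the smaller of $E[\min(xB,\ell)]$ and $E[\min(xB,m+\epsilon)]$. This gives the first identity. Taking $m=v(x)$ gives the second. Finally, $v(x)$ is continuous because it is concave and $0\le v(x)\le\mu x$. The first identity extends continuity to $v(x,\ell)$. ∎

Define

$$G(\tau)=E[(\tau-B)^+],\qquad M(\tau)=E[\min(B,\tau)]=\tau-G(\tau).$$

**Definition 1.** The *effective availability* of a type is

$$\beta=\max_{\tau>c}\frac{M(\tau)-c}{\tau-c}=1-\min_{\tau>c}\frac{G(\tau)}{\tau-c}.$$

Let $\tau^*$ be the largest maximizer, and set

$$x^*=\min\Big\{\frac{\epsilon}{G(\tau^*)},\frac{w}{M(\tau^*)}\Big\},\qquad d=(\tau^*-c)x^*.$$

The *reduced type* is $(\beta,d)$. The buyer is *heavy* if the first term attains the minimum, that is, if $qG(\tau^*)\ge\epsilon\tau^*$.

The ratio being maximized tends to $-\infty$ as $\tau\downarrow c$. It is positive for large $\tau$ and tends to zero. Thus $\tau^*$ exists and $0<\beta<1$. We will use the inequality

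$$G(\tau)\ge(1-\beta)(\tau-c)\qquad(\tau\ge0), \tag{2}$$

which holds by definition for $\tau>c$ and trivially otherwise.

The number $1-\beta$ is the buffered probability [5], [6] that $B$ falls below $c$. For an on/off channel, $\tau^*=L$ and $\beta=(bL-c)/(L-c)$. If also $L=1$, then $x^*$ is the knee of the acceptance region in [1], and heavy means $q(1-b)\ge\epsilon$.

**Definition 2.** For $k,T\ge0$, the *plan* $(k,T)$ is the family of contracts

$$\{(x,\;k+cx,\;T+cx):x\ge0\}.$$

The seller earns $T$ whichever $x$ is chosen. The buyer's utility from the plan is $V(k)-T$, where

$$V(k)=\max_{x\ge0}\{v(x,k+cx)-cx\}.$$

**Theorem 1.** *For every type, $V$ is concave and nondecreasing, and*

$$V(k)\le\min\{\beta k,W\},\qquad V(k)=\beta k\ \text{ for }k\le d,\qquad V(W+\epsilon)=W.$$

*For a heavy buyer, $d=\epsilon/(1-\beta)$, $W=\beta d$, and $V(k)=\beta\min(k,d)$ for all $k$.*

*Proof.* Concavity, monotonicity and $V\le W$ follow from Lemma 1. For $x>0$ put $\tau=c+k/x$. Lemma 1 and (2) give

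$$v(x,k+cx)-cx\le x(M(\tau)-c)\le\beta x(\tau-c)=\beta k.$$

The choice $x=0$ gives zero. Hence $V(k)\le\beta k$.

For $k\le d$, take $x=k/(\tau^*-c)\le x^*$. The cap is then $\ell=x\tau^*$. The number $m=xM(\tau^*)$ satisfies $m\le w$ and $m+\epsilon\ge m+xG(\tau^*)=\ell$. Thus (1) holds, and $V(k)\ge m-cx=\beta k$.

If $x$ attains $W$ and $k=W+\epsilon$, the cap is $v(x)+\epsilon$. So $V(W+\epsilon)=W$ by Lemma 1.

For a heavy buyer, $d=\epsilon(\tau^*-c)/G(\tau^*)=\epsilon/(1-\beta)$. For any $x>0$, the loss constraint and (2) give

$$\epsilon\ge xG\Big(\frac{v(x)+\epsilon}{x}\Big)\ge(1-\beta)\big(v(x)+\epsilon-cx\big).$$

Therefore $W\le d-\epsilon=\beta d=V(d)$, which proves the remaining claims. ∎

A buyer in [1] has value $b\min(x,x^*)$. A heavy buyer on any channel thus values plans exactly as an on/off buyer values bandwidth. Every other buyer does so up to $k=d$. The buyer chooses the ratio of cap to bandwidth himself, so the seller need not know $\tau^*$.

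## IV. Common Channel Condition

In this section all types have the same channel distribution, and the seller knows it.

**Theorem 2.** *The menu that prices each $(x,\ell)$ at $E[\min(xB,\ell)]$ earns $W$ from every type. Hence $\mathrm{OPT}_{\rm cap}=\bar W$.*

*Proof.* By Lemma 1 no contract gives positive utility. Let $x$ attain $W$. As $\ell$ goes from $0$ to $v(x)+\epsilon$, the price rises continuously from $0$ to at least $v(x)$. Choose $\ell$ so that the price equals $v(x)$. By Lemma 1 this contract gives utility zero, and its profit is $W$. ∎

To analyze plain contracts, let $f(z)$ be the largest $m\ge0$ with $E[(m+1-zB)^+]\le1$. As in Lemma 1, $f$ is concave and nondecreasing, with $0\le f(z)\le\mu z$. Scaling gives

$$v(x)=\min\{w,\epsilon f(x/\epsilon)\}.$$

**Lemma 2.** *The map $\tau\mapsto z=1/G(\tau)$ is a decreasing bijection from $\{G>0\}$ onto $(0,\infty)$. Under this map,*

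$$f(z)=z\tau-1=zM(\tau),\qquad f'_-(z)=E[B\mid B\le\tau],\qquad f'_+(z)=E[B\mid B<\tau].$$

*Proof.* The function $G$ is continuous and unbounded, vanishes at zero, and is strictly increasing where positive. The constraint defining $f$ reads $zG((m+1)/z)\le1$, that is, $m+1\le z\tau$. Differentiating gives $f'=\tau-G/G'$, with left and right derivatives interchanged. Now use $G'_+(\tau)=P(B\le\tau)$ and $G'_-(\tau)=P(B<\tau)$. ∎

We also need the standard bound from adjacent incentive constraints [11]. Write $N_i(x)=v_i(x)-cx$.

**Lemma 3.** *For any indexing of $K$ types,*

$$\mathrm{OPT}_{\rm plain}\le R_KW_K+\sum_{i<K}\sup_x\{R_iN_i(x)-R_{i+1}N_{i+1}(x)\}.$$

*Proof.* Let type $i$ choose $x_i$ and obtain utility $u_i$. Then $u_1\ge0$ and $u_{i+1}-u_i\ge N_{i+1}(x_i)-N_i(x_i)$. The profit equals

$$\sum_i r_iN_i(x_i)-u_1-\sum_{i<K}R_{i+1}(u_{i+1}-u_i).$$

Substitute the inequalities and use $r_i+R_{i+1}=R_i$. ∎

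**Theorem 3.** *Fix a common channel $B$.*

*(a) Over all populations of heavy buyers,*

$$\inf\frac{\mathrm{OPT}_{\rm plain}}{\bar W}=\frac{1-\beta}{\beta}\max_{\tau:\,G(\tau)>0}\frac{E[B\mid B\le\tau]-c}{G(\tau)}.$$

*A single price per unit of bandwidth guarantees this share.*

*(b) We have $\mathrm{OPT}_{\rm plain}=\bar W$ for every population, heavy or not, if and only if $L=\operatorname{ess\,sup}B$ is finite and $E[B\mid B<L]\le c$.*

*Proof.* Put $g(z)=f(z)-cz$. By Lemma 2, $g(z)=(\tau-c)/G(\tau)-1$. Its maximum is $g^*=\beta/(1-\beta)$, first attained at $z^*=1/G(\tau^*)$. A buyer is heavy exactly when $w\ge\epsilon f(z^*)$, and then $W=\epsilon g^*$.

The maximum in (a) is $\pi=\max_z zg'_-(z)$. The function $zg'_-(z)$ is upper semicontinuous. It is positive near zero, tends to zero there, and is nonpositive beyond $z^*$. So the maximum is attained at some $z_1\in(0,z^*]$.

(a) At unit price $f'_-(z_1)$, the bandwidth $\epsilon z_1$ is optimal for a heavy buyer. It earns the seller $\epsilon\pi$, so the share is at least $\pi/g^*$.

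For the converse, fix $\gamma>1$ and take $\epsilon_i=\gamma^{i-1}$, $w_i=\epsilon_if(z^*)$ and $R_i=1/\epsilon_i$ for $i\le K$. Then $R_iN_i(x)=\tilde g(x/\epsilon_i)$, where

$$\tilde g(z)=\min\{f(z),f(z^*)\}-cz.$$

Since $\tilde g'(z)\le\pi/z$ almost everywhere, $\tilde g(z)-\tilde g(z/\gamma)\le\pi\ln\gamma$. Lemma 3 gives

$$\frac{\mathrm{OPT}_{\rm plain}}{\bar W}\le\frac{g^*+(K-1)\pi\ln\gamma}{g^*\,[1+(K-1)(1-1/\gamma)]}.$$

Let $K\to\infty$ and then $\gamma\downarrow1$.

(b) Suppose the share is always one. By (a), equality holds throughout $z_1g'_-(z_1)\le g(z_1)\le g^*$. Thus $z_1=z^*$ and $E[B\mid B\le\tau^*]=M(\tau^*)$. This conditional mean is below $\tau^*$, so the equality forces $P(B>\tau^*)=0$. The ratio in Definition 1 strictly decreases for $\tau\ge L$, so $\tau^*=L$. The condition $g'_+(z^*)\le0$ now says $E[B\mid B<L]\le c$.

Conversely, under this condition $f$ has slope $\mu$ up to $z_L=1/G(L)$ and slope at most $c$ afterwards. Every type attains its surplus at $x=\min\{\epsilon z_L,w/\mu\}$, where $v(x)=\mu x$. The unit price $\mu$ extracts that surplus. ∎

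Part (b) contains [1, Theorem 4], and shows that its conclusion fails for every continuous channel distribution. The next result measures the failure for a class that includes Rayleigh fading.

**Theorem 4.** *Fix a common channel with $P(B\le s)=as+O(s^2)$ as $s\downarrow0$, where $a>0$. Over all populations,*

$$\inf\frac{\mathrm{OPT}_{\rm plain}}{\bar W}=\frac{1+o(1)}{\ln(1/c)}\qquad(c\to0).$$

*The upper bound holds along populations with $\bar\epsilon/\bar W\to0$.*

The proof is in the Appendix.

## V. Private Channel Condition

Each type may now have its own channel distribution.

### A. The seller knows the distribution of reduced types

Let $D$ give probability $r_i$ to $(\beta_i,d_i)\in(0,1)\times(0,\infty)$, for $i=1,\dots,K$. Define $\mathrm{OPT}_0(D)$ as the maximum of $\sum_i r_iT_i$ over $k_i,T_i\ge0$ subject to

$$\beta_i\min(k_i,d_i)-T_i\ \ge\ \max\{0,\ \beta_i\min(k_j,d_i)-T_j\}\qquad\text{for all }i,j. \tag{3}$$

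This is the problem of [1] with availabilities $\beta_i$, knees $d_i$ and zero cost. Replacing $k_i$ by $\min(k_i,d_i)$ preserves (3). By compactness, the maximum is therefore attained with $k_i\le d_i$ for all $i$.

Following [1], we say that $D$ satisfies the *monotonicity condition* if it can be indexed so that $\beta_i$ and $d_i$ are both nondecreasing.

**Theorem 5.** *Consider all populations whose reduced types have distribution $D$.*

*(a) There is a menu of at most $K$ plans, depending only on $D$ and $c$, that earns at least $\mathrm{OPT}_0(D)$ from each of them.*

*(b) For every $L>c$, one of them, $P_L$, consists of on/off buyers with peak $L$, and $\mathrm{OPT}_{\rm cap}(P_L)\to\mathrm{OPT}_0(D)$ as $L\to\infty$. Consequently,*

$$\max_{\text{menus}}\ \inf_{\text{populations}}\ \text{profit}\ =\ \inf_{\text{populations}}\mathrm{OPT}_{\rm cap}\ =\ \mathrm{OPT}_0(D).$$

*(c) Under the monotonicity condition, with $d_0=0$, for every $L>c$,*

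$$\mathrm{OPT}_{\rm cap}(P_L)=\mathrm{OPT}_0(D)=\sum_{i=1}^K(d_i-d_{i-1})\max_{j\ge i}\beta_jR_j. \tag{4}$$

*Proof.* (a) Take an optimal solution of (3) with all $k_i\le d_i$, and offer the plans $(k_i,T_i)$. By Theorem 1, a buyer of reduced type $i$ obtains $\beta_ik_i-T_i\ge0$ from plan $i$.

Consider a plan $j$ with $T_j<T_i$. If $k_j\ge d_i$, then (3) would fail for the pair $i,j$. Hence $k_j<d_i$, and this buyer has $V(k_j)=\beta_ik_j$. By (3), he does not strictly prefer plan $j$ to plan $i$. He therefore chooses a plan whose fee is at least $T_i$.

(b) Let type $i$ of $P_L$ have

$$b_i=\beta_i+(1-\beta_i)\frac cL,\qquad \epsilon_i=(1-\beta_i)d_i,\qquad q_i=\frac{\epsilon_i}{1-b_i}=\frac{d_i}{1-c/L}.$$

This type is heavy and has reduced type $(\beta_i,d_i)$.

A contract delivers $s=\min(xL,\ell)$ when the channel is on. By (1), its value is $b_i\min(s,q_i)$. Put $k=(1-c/L)s$ and $\kappa=c/(L-c)$. Then

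$$v_i(x,\ell)=(\beta_i+\kappa)\min(k,d_i),\qquad cx\ge\kappa k. \tag{5}$$

Take any sequence $L\to\infty$, and for each $L$ a menu within $1/L$ of optimal. Record each type's choice as $(k_i,t_i)$. Truncate $k_i$ at $\max_jd_j$, which changes no value in (5). The recorded choices are bounded. Since $\kappa\to0$, every limit point satisfies (3) with $T_i=t_i$. Profit is at most $\sum_ir_it_i$, so

$$\limsup_{L\to\infty}\mathrm{OPT}_{\rm cap}(P_L)\le\mathrm{OPT}_0(D).$$

Part (a) gives the reverse inequality and the displayed equalities.

(c) Let $S$ be the sum in (4). By (a), it suffices to prove $\mathrm{OPT}_0(D)\ge S$ and $\mathrm{OPT}_{\rm cap}(P_L)\le S$.

Let $j(i)$ be the smallest maximizer of $\beta_jR_j$ over $j\ge i$. It is nondecreasing in $i$. In the zero-cost problem, charge the marginal price $\beta_{j(i)}$ on $(d_{i-1},d_i]$, and let each type take its largest optimal quantity. Every type $j\ge j(i)$ has nondecreasing utility on $[0,d_i]$, and so pays for the interval $(d_{i-1},d_i]$. Hence $\mathrm{OPT}_0(D)\ge S$.

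The upper bound follows the calculation in [1, Section V-B]. Fix any menu for $P_L$. Let $u_i$ be the utility of type $i$, and let $k_i$ be the $k$ of his contract, truncated at $d_i$. By (5), he yields profit at most $\beta_ik_i-u_i$. Also, since $k_i\le d_i\le d_j$ for $j>i$,

$$u_j\ge u_i+(\beta_j-\beta_i)k_i\qquad(j>i).$$

Put $\hat k_i=\max_{n\le i}k_n\le d_i$ and $\hat k_0=0$. Apply the last inequality at an index attaining $\hat k_{j-1}$. Induction on $j$ then gives

$$u_j\ge\sum_{i<j}(\beta_{i+1}-\beta_i)\hat k_i.$$

Summation by parts bounds the profit by

$$\sum_jr_j(\beta_j\hat k_j-u_j)\le\sum_j(\hat k_j-\hat k_{j-1})\beta_jR_j.$$

The intervals $(\hat k_{j-1},\hat k_j]$ are disjoint, and the $j$th can meet $(d_{i-1},d_i]$ only if $j\ge i$. So the last sum is at most $S$. ∎

On/off channels are thus the worst case for a seller who can cap rates. Solving the zero-cost on/off problem gives a menu that earns at least as much under all fading distributions with the same reduced types.

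The monotonicity condition holds automatically for heavy buyers with a common tolerance, because then $d=\epsilon/(1-\beta)$. Their channel distributions need not be ordered in any way.

### B. The seller knows less

The *linear tariff* $p\in(0,1]$ offers the plan $(k,pk)$ for every $k\ge0$. It charges $p$ per unit of cap and $(1-p)c$ per unit of bandwidth. A buyer's utility under it is

$$U(p)=\max_{k\ge0}\{V(k)-pk\}.$$

**Theorem 6.** *Let $\lambda>0$, and let $h>0$ solve $e^h=(1+\lambda)(1+h)$. Over all populations with $\bar\epsilon\le\lambda\bar W$,*

$$\inf\frac{\mathrm{OPT}_{\rm cap}}{\bar W}=\frac1{1+h}\ \ge\ 1-\sqrt{2\lambda}.$$

*The seller guarantees this share in expectation by posting a linear tariff $p$ drawn with density $1/(hp)$ on $[e^{-h},1]$.*

*Proof.* Put $\alpha=e^{-h}$, and let $k(p)$ be a buyer's choice. The function $U$ is convex with subgradient $-k(p)$. Theorem 1 gives $U(1)=0$ and $U(\alpha)\ge W-\alpha(W+\epsilon)$. The expected profit from this buyer is therefore

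$$\int_\alpha^1\frac{p\,k(p)}{hp}\,dp=\frac{U(\alpha)}h\ \ge\ \frac{W-\alpha(W+\epsilon)}h. \tag{6}$$

Averaging over types gives at least $\bar W(1-\alpha(1+\lambda))/h=\bar W/(1+h)$. For each population, some fixed $p$ does at least as well.

For tightness, take $0<h'<h$ and $\gamma=e^{h'/K}$. Set $\beta_i=\gamma^{i-1-K}$, $d_i=1$ and $R_i=\beta_1/\beta_i$. By (4), the corresponding population $P_L$ has $\mathrm{OPT}_{\rm cap}=\beta_1=e^{-h'}$. It also has $\bar\epsilon=1-\bar W$ and

$$\bar W=\beta_1[1+(K-1)(1-1/\gamma)]\longrightarrow e^{-h'}(1+h')\qquad(K\to\infty).$$

Since $e^{h'}/(1+h')<1+\lambda$, the constraint $\bar\epsilon\le\lambda\bar W$ holds for large $K$. The share tends to $1/(1+h')$. Now let $h'\uparrow h$.

Finally, $\lambda(1+h)=e^h-1-h\ge h^2/2$, which implies $h/(1+h)\le\sqrt{2\lambda}$. ∎

The constant is Neeman's single-good bound [7] at the mean-to-maximum ratio $1/(1+\lambda)$. The theorem shows that with caps, the seller loses nothing further from not knowing buyers' traffic or channel distributions. By Theorem 4, plain contracts have no positive guarantee that depends only on $\lambda$.

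If deep fades are rare, no assumption on tolerances is needed.

**Theorem 7.** *Let $\tau>c$ and $0<\eta<1$. The linear tariff $p=1-\sqrt\eta$ earns at least*

$$\big(1-c/\tau-2\sqrt\eta\big)W$$

*from every type with $P(B\le\tau)\le\eta$. In particular, fix $\sigma_0>0$. For small $c$, one linear tariff earns at least $\big[1-(1+2/\sqrt{\sigma_0})c^{1/3}\big]W$ from every Rayleigh buyer with mean SNR at least $\sigma_0$.*

*Proof.* We first show that

$$U(p)\ge W[(1-p)(1-c/\tau)-\eta]. \tag{7}$$

If $\epsilon\le\eta W$, this follows by choosing $k=W+\epsilon$.

Otherwise take $x=W/\tau$, $\ell=W$ and $m=(1-\eta)W$. Then $m\le w$ and $m+\epsilon\ge\ell$. Also $E[\min(xB,\ell)]\ge\ell P(B>\tau)\ge m$, so (1) holds. For $k=W(1-c/\tau)$ we obtain $V(k)\ge m-cx=k-\eta W$, which gives (7).

Since $V(k)\le k$, the buyer's choice satisfies $(1-p)k(p)\ge U(p)$. The profit is thus at least

$$(1-\sqrt\eta)(1-c/\tau-\sqrt\eta)W\ \ge\ (1-c/\tau-2\sqrt\eta)W.$$

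For Rayleigh fading and $\tau\le1$, we have $P(B\le\tau)\le(2^\tau-1)/\sigma\le\tau/\sigma_0$. Take $\tau=c^{2/3}$ and $\eta=\tau/\sigma_0$. ∎

## VI. Discussion

**A seller with limited bandwidth.** Suppose $n$ buyers compete, and their bandwidth vector must lie in a nonempty compact set $\mathcal X\subset\mathbb R_+^n$. Assume that setting any coordinate to zero preserves feasibility. This covers both a bandwidth budget and interference constraints. Put

$$W=\max_{x\in\mathcal X}\sum_i\big(v_i(x_i)-cx_i\big),\qquad \epsilon=\sum_i\epsilon_i.$$

Then the guarantee (6) can be achieved at every profile of types, with truthful reporting a dominant strategy.

To see this, draw $p$ as in Theorem 6. Run the Vickrey–Clarke–Groves mechanism with Clarke payments [12] on the adjusted values

$$v_i(x_i,\ell_i)-cx_i-p(\ell_i-cx_i),$$

and charge each buyer the subtracted amount as well. This mechanism is truthful and individually rational. Clarke payments are nonnegative, so the profit is at least $p\,k(p)$, where $k(p)=\sum_i(\ell_i-cx_i)$.

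The maximum total adjusted value $U(p)$ is convex with subgradient $-k(p)$. Lemma 1 gives $U(1)=0$ and $U(\alpha)\ge W-\alpha(W+\epsilon)$. The calculation in (6) now applies unchanged.

**Comparing to metering.** A seller who could verify delivered traffic and bill afterwards could charge 1 per delivered unit. The proof of Theorem 2 would then give full extraction on private channels too. Our results concern payments fixed at signing, as in [1]. The seller must be able to enforce a maximum rate, but need not observe the channel.

**Knowing the channel distributions.** Theorem 5 gives the best guarantee based on $D$. A seller who knows each type's channel distribution may earn more. We do not determine that optimum in general.

## VII. Numerical Evaluation

Let $B$ be uniform on $[0,\theta]$, with $\theta>2c$. Then $\tau^*=2c$ and $\beta=1-2c/\theta$. A buyer is heavy when $q\ge\epsilon\theta/c$.

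For a common channel with $\theta=1$ and $c\le1/4$, the share in Theorem 3(a) is $1/(4(1-2c))$. At $c=0.05$ this is 27.8%, against 100% with caps.

For private channels, take $c=0.05$, $q=40$, $\epsilon=1$ and three equally likely values of $\theta$. Theorem 5 gives the following plans.

| $\theta$ | $\beta$ | $d$ | $W$ | Plan $(k,T)$ |
|---|---|---|---|---|
| 0.5 | 0.80 | 5 | 4 | (5, 4) |
| 1 | 0.90 | 10 | 9 | (10, 8.5) |
| 2 | 0.95 | 20 | 19 | (20, 18) |

They earn $30.5/3$, more than 95% of $\bar W=32/3$.

For plain contracts, $v(x)=\theta x/2$ when $\theta x\le2$, and $v(x)=\min\{39,\sqrt{2\theta x}-1\}$ otherwise. The two suprema in Lemma 3 are $0$ and $\frac{20}{3}(\sqrt2-1)^2-\frac13<0.82$. Every plain menu therefore earns less than $19/3+0.82$, which is below 68% of the surplus.

Finally, the share in Theorem 6 is about 66.6%, 87.1% and 95.7% for $\lambda=0.1$, $0.01$ and $0.001$.

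## VIII. Conclusion

With plain contracts, fading can cost the seller almost all of the surplus, even on a common, known channel. Rate caps remove that loss. On private channels they reduce each buyer to an effective availability and a knee. Given the distribution of these two numbers, the on/off problem of Sheng and Liu with zero cost determines the best profit guarantee exactly.

## References

[1] S.-P. Sheng and M. Liu, "Profit incentive in a secondary spectrum market: A contract design approach," arXiv:1207.6445, 2012.

[2] S.-P. Sheng, *Incentivizing Secondary Spectrum Trading: A Profit Perspective*, Ph.D. thesis, University of Michigan, 2014.

[3] N. R. Devanur, N. Haghpanah and C.-A. Psomas, "Optimal multi-unit mechanisms with private demands," arXiv:1704.05027, 2017.

[4] R. J. Deneckere and R. P. McAfee, "Damaged goods," *J. Economics & Management Strategy*, vol. 5, 1996.

[5] R. T. Rockafellar and J. O. Royset, "On buffered failure probability in design and optimization of structures," *Reliability Engineering & System Safety*, vol. 95, 2010.

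[6] A. Mafusalov and S. Uryasev, "Buffered probability of exceedance: Mathematical properties and optimization," *SIAM J. Optimization*, vol. 28, 2018.

[7] Z. Neeman, "The effectiveness of English auctions," *Games and Economic Behavior*, vol. 43, 2003.

[8] D. Bergemann and K. Schlag, "Pricing without priors," *J. European Economic Association*, vol. 6, 2008.

[9] V. Carrasco, V. Farinha Luz, N. Kos, M. Messner, P. Monteiro and H. Moreira, "Optimal selling mechanisms under moment conditions," *J. Economic Theory*, vol. 177, 2018.

[10] D. Bergemann, T. Heumann and S. Morris, "The optimality of constant mark-up pricing," arXiv:2301.13827, 2023.

[11] E. Maskin and J. Riley, "Monopoly with incomplete information," *RAND J. Economics*, vol. 15, 1984.

[12] E. H. Clarke, "Multipart pricing of public goods," *Public Choice*, vol. 11, 1971.

## Appendix

*Proof of Theorem 4.* Write $\Lambda=\ln(1/c)$. As $\tau\downarrow0$, the hypothesis gives

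$$G(\tau)=\tfrac12a\tau^2+O(\tau^3),\qquad E[B\mid B\le\tau]=\tfrac12\tau+O(\tau^2).$$

Put $A=\sqrt{2/a}$. The relation $z=1/G(\tau)$ gives $\tau=Az^{-1/2}+O(1/z)$ for large $z$. By Lemma 2 and the continuity of $f$, there is a constant $C$, independent of $c$, with

$$|f(z)-A\sqrt z|\le C\qquad(z\ge0). \tag{8}$$

*Lower bound.* Let $z^*=1/G(\tau^*)$, which maximizes $f(z)-cz$. Then $E[B\mid B\le\tau^*]=f'_-(z^*)\ge c$. For small $c$, this forces $\tau^*\ge3c/2$ and hence $M(\tau^*)\ge5c/4$.

For any type, let $x_0$ be the smallest bandwidth attaining $W$. It satisfies $x_0\le\epsilon z^*$ and $v(x_0)=\epsilon f(x_0/\epsilon)$, since otherwise it could be lowered without loss. Concavity gives $v(x_0)\ge x_0f(z^*)/z^*=x_0M(\tau^*)$. Hence $cx_0\le4W$.

Draw a unit price $p\in[c+c/\Lambda,\mu]$ with density $1/(Z(p-c))$, where

$$Z=\ln\frac{(\mu-c)\Lambda}{c}=(1+o(1))\Lambda.$$

The utility $u(p)=\max_x\{v(x)-px\}$ is convex with subgradient $-x(p)$, where $x(p)$ is the bandwidth bought. Also $u(\mu)=0$. The expected profit from the type is therefore

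$$\frac1Z\int_{c+c/\Lambda}^{\mu}x(p)\,dp=\frac{u(c+c/\Lambda)}Z\ge\frac{W-cx_0/\Lambda}{Z}\ge\frac{1-4/\Lambda}{Z}\,W.$$

For each population, some fixed price does at least as well as this average.

*Upper bound.* Fix $\gamma>1$. Let $s_i=c\Lambda\gamma^{i-1}$, and let $K$ be the last index with $s_K\le1/\Lambda$. Then $K\ln\gamma=(1+o(1))\Lambda$. Take

$$\epsilon_i=s_i^2,\qquad w_i=\epsilon_if(1/\epsilon_i),\qquad R_i=s_1/s_i.$$

These types have $v_i(x)=\epsilon_if(\min(x,1)/\epsilon_i)$. By (8),

$$\big|R_iv_i(x)-s_1A\sqrt{\min(x,1)}\big|\le Cs_1s_i.$$

Since $R_i\ge R_{i+1}$, the $i$th supremum in Lemma 3 is at most $Cs_1(s_i+s_{i+1})$. Also $R_KW_K\le s_1(A+Cs_K)$. The sum $\sum_is_i$ is at most $s_K\gamma/(\gamma-1)=o(1)$. Therefore

$$\mathrm{OPT}_{\rm plain}\le s_1(A+o(1)).$$

On the other hand, choosing $x=1$ gives

$$W_i\ge As_i-Cs_i^2-c\ge s_i\big(A-(C+1)/\Lambda\big).$$

In particular, $\epsilon_i/W_i\to0$ uniformly in $i$, so $\bar\epsilon/\bar W\to0$. Since $r_i\ge(1-1/\gamma)R_i$, we also have

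$$\bar W\ge s_1K(1-1/\gamma)(A-o(1)).$$

It follows that

$$\limsup_{c\to0}\ \Lambda\,\frac{\mathrm{OPT}_{\rm plain}}{\bar W}\le\frac{\ln\gamma}{1-1/\gamma}.$$

The right side tends to one as $\gamma\downarrow1$. Letting $\gamma$ decrease to one sufficiently slowly as $c\to0$ completes the proof. ∎
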